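\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\mass}{\operatorname{mass}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\tmax}{t_{\max}}

\title{\LARGE \bf
On the Blow-Up of Polynomial Gradient Systems\\ via Uniform Integrability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which powers of the state remain integrable in time, uniformly in the initial condition, when a polynomial gradient system blows up. For systems $\dot x=\nabla V(x)+Bx$ of degree at most $d$ in $\R^n$, we prove that every power below $d^{1-n}$ does. For $d\geq4$ we construct systems for which the power $(d-3)^{1-n}$ does not. In the plane, the exact threshold is $1/(d-1)$. No nondegeneracy at infinity is assumed. We also prove that the blow-up time is continuous, and we obtain a convergent moment-sum-of-squares hierarchy that certifies blow-up at a finite order.
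\end{abstract}

\section{Introduction}

Occupation measures and auxiliary functions turn questions about extreme values of trajectories into convex problems \cite{fantuzzi,miller}. These can be approximated by the moment-sum-of-squares (moment-SOS) hierarchy \cite{lasserre}, whose standard convergence theory needs compact supports and bounded masses. Compactness can be restored by adding points at infinity. The masses are more delicate, since the usual time change that makes the compactified dynamics polynomial gives infinite duration to every solution that blows up \cite[Proposition~3]{sehnalovakorda}.

Sehnalov\'a \cite{sehnalova} recently resolved this difficulty for scalar systems of degree $d$. Her key lemma bounds $\int|x(t)|^{d-2}dt$ uniformly over a compact set of initial conditions and a finite horizon. She suggests looking for similar properties in broader classes, and notes that her hierarchy cannot certify that blow-up occurs. For general polynomial systems the lemma fails already in the plane, whatever unbounded weight is used: a trajectory may come close to infinity and then stay there (Section~\ref{sec:examples}).

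Every scalar system, however, is a gradient system. We therefore ask whether uniform integrability holds for all polynomial gradient systems, and with which exponent. It does hold, but the dependence on the degree is reversed. The threshold is $d-1$ on the line, $1/(d-1)$ in the plane, and asymptotically $d^{1-n}$ in dimension $n\geq3$.

The closest earlier work concerns individual gradient trajectories. Kurdyka, Mostowski and Parusi\'nski \cite{kmp} introduced characteristic exponents $\ell$ and control functions $V/|x|^\ell$ in their proof of Thom's gradient conjecture. Grandjean \cite{grandjean} carried their analysis to unbounded trajectories; see also \cite{do}. We borrow both notions, and we do not claim as new that $V$ grows like a power of $|x|$ along a single escaping trajectory. Polar curves, which we use to control these exponents, are a classical tool and detect asymptotic non-regular values in \cite{jelonek}. Our energy argument is in the spirit of Levine's concavity method \cite{levine}, and Quittner \cite{quittner} related a priori bounds to continuity of the blow-up time for superlinear parabolic problems. Those results impose growth conditions on the nonlinearity. Methods that establish blow-up through compactification \cite{matsue,takayasu,graf} rely on hyperbolicity or on local Lyapunov functions at infinity.

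\subsection{Contribution}
We treat an arbitrary polynomial potential together with an arbitrary linear term. Theorem~\ref{thm:integrability} gives a uniform blow-up estimate of order at most $d^{n-1}$, and with it uniform integrability. Theorem~\ref{thm:sharp} shows that the exponent is asymptotically optimal as $d\to\infty$ in each dimension, including the leading constant, and determines it exactly in the plane. Corollary~\ref{cor:continuity} shows that the blow-up time is continuous, so blow-up always persists under small changes of the initial condition. To our knowledge, these statements are new even without the linear term.

We then adapt the scheme of \cite{sehnalova} to this class. The resulting hierarchy converges to the largest lifespan within the horizon. It yields a finite certificate whenever all trajectories blow up before a given time, and a variant does so whenever at least one does.

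\subsection{Outline}
Section~\ref{sec:problem} states the question and Section~\ref{sec:integrability} answers it. Sections~\ref{sec:measures}--\ref{sec:convergence} develop the measure formulation, its exactness and the hierarchy. Section~\ref{sec:examples} contains examples.

\subsection{Notation}
We write $|x|$ for the Euclidean norm and $r(x):=(1+|x|^2)^{1/2}$. The product $x\cdot y=\sum_i x_iy_i$ is bilinear also for complex vectors. The cone of finite nonnegative Borel measures on $\mathcal A$ is $\mathcal M_+(\mathcal A)$, and $\delta_y$ is the Dirac measure at $y$.

\section{Problem statement}
\label{sec:problem}

Let $n,d\geq2$ and consider
\begin{equation}
\label{eq:system}
\dot x=f(x):=\nabla V(x)+Bx,\qquad x\in\R^n,
\end{equation}
where $V$ is a real polynomial of degree at most $d+1$ and $B$ is a real matrix. Equivalently, $f$ is a polynomial field of degree at most $d$ whose Jacobian has constant skew-symmetric part. The solution $x(t;x_0)$ exists on a maximal forward interval $[0,\tmax(x_0))$.

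Fix a nonempty compact set $\mathcal X_0\subset\R^n$ and a horizon $T>0$. A pair $(\tau,x_0)$ is \emph{admissible} if $x_0\in\mathcal X_0$, $0\leq\tau\leq T$ and $\tau<\tmax(x_0)$. We look for the exponents $\rho\geq0$ such that
\begin{equation}
\label{eq:question}
\sup_{(\tau,x_0)\text{ admissible}}\ \int_0^\tau r(x(t;x_0))^\rho\,dt<\infty .
\end{equation}
Let $\rho^*(n,d)$ be the supremum of those $\rho$ for which \eqref{eq:question} holds for all $V$, $B$, $\mathcal X_0$ and $T$. Throughout, we set
\begin{equation}
\label{eq:D}
D:=\begin{cases}d-1,&n=2,\\ d^{\,n-1},&n\geq3,\end{cases}
\qquad \alpha:=\frac1D,\qquad E:=\frac{V}{r^2}.
\end{equation}
The quotient $E$ will obey a scalar Riccati inequality, which takes the place of the scalar dynamics in \cite{sehnalova}.

\section{Uniform integrability}
\label{sec:integrability}

We use the following variant of the exponents of \cite{kmp,grandjean}.

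\begin{definition}
\label{def:exponent}
A rational number $\ell>0$ is a \emph{characteristic exponent} of $V$ if, for some $K\geq1$, the inequalities
\[
K^{-1}r^\ell\leq V\leq Kr^\ell,\qquad r|\nabla V|\leq KV
\]
hold along a sequence in $\R^n$ tending to infinity.
\end{definition}

\begin{lemma}
\label{lem:gap}
Every characteristic exponent has denominator at most $d^{n-1}$, and none lies in the interval $(2,2+\alpha)$.
\end{lemma}

\begin{proof}
Let $\ell=p/q$ be a characteristic exponent in lowest terms. After passing to a subsequence and permuting coordinates, we may assume that $|x_1|\geq|x|/\sqrt n$ along the sequence of Definition~\ref{def:exponent}. We will realize $\ell$ on a complex algebraic curve of small degree.

\paragraph{A divisor at infinity}
On the set $U:=\{x\in\C^n:x_1V(x)\neq0\}$ define
\[
s:=\frac1{x_1},\quad y:=\frac{x}{x_1},\quad
v:=\frac{x_1\nabla V}{V},\quad u:=\frac{V^q}{x_1^p}.
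\]
Let $Z$ be the Zariski closure of the image of $(s,y,v,u)$ in $\C\times\C^n\times\C^n\times(\C\setminus\{0\})$. It is irreducible of dimension $n$. On $Z\cap\{s\neq0\}$ put $x=y/s$. The identities $y_1=1$, $V^q=ux_1^p$ and $Vv=x_1\nabla V$ persist there by density, so $x$ identifies this set with $U$.

Along our sequence $s\to0$, while $y$, $v$, $u$ and $1/u$ stay bounded. Hence $s$ has a zero on $Z$.

The normalization $\widetilde Z\to Z$ is finite and surjective, it is an isomorphism over $U$, and $\widetilde Z$ is smooth in codimension one \cite[Chapter~II]{shafarevich}. By the principal ideal theorem, the zero set of $s$ in $\widetilde Z$ has a component $H$ of dimension $n-1$. Let $m\geq1$ be the order of $s$ along $H$. Near a general point $o\in H$ there are holomorphic coordinates $(\zeta,\xi)\in\C\times\C^{n-1}$ in which
\[
H=\{\zeta=0\},\qquad s=\zeta^m .
\]
Since the normalization is finite and $o$ is general, $(y,v,u)$ restricted to $H$ is an immersion at $o$.

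\paragraph{Two identities}
For $\zeta\neq0$, the relations $x=y/s$ and $V^q=us^{-p}$ give
\[
\frac{dV}{V}=v\cdot dy-(v\cdot y)\frac{ds}{s}
=\frac{du}{qu}-\ell\,\frac{ds}{s}.
\]
Therefore
\[
v\cdot dy-\frac{du}{qu}=m\,(v\cdot y-\ell)\,\frac{d\zeta}{\zeta}.
\]
The left side is holomorphic across $H$, and the right side has no $d\xi$ component. It follows that
\begin{equation}
\label{eq:identities}
v\cdot y=\ell,\qquad du=qu\,v\cdot dy\qquad\text{on }H.
\end{equation}

Since $\ell\neq0$, some $v_j$ is nonzero at $o$. We shrink the chart so that $v_j$ has no zero in it. The differentials of the functions $y_i$ and $v_i/v_j$, $1\leq i\leq n$, span the cotangent space of $H$ at $o$. To see this, take a tangent vector annihilated by all of them. It is annihilated by $dv_j$, because $v_j=\ell/\sum_iy_i(v_i/v_j)$ on $H$. It is then annihilated by $dv$, and by $du$ in view of \eqref{eq:identities}. So it is zero.

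\paragraph{Counting}
Select $n-1$ of these functions that form local coordinates on $H$. Together with $\zeta$ they are local coordinates on $\widetilde Z$. Freezing them at their values at $o$ defines an injective meromorphic curve $\zeta\mapsto x(\zeta)\in U$, for small $\zeta\neq0$, with $x_1=\zeta^{-m}$. Near each of its points, this curve is the common zero set of $n-1$ polynomials, each of the form
\begin{equation}
\label{eq:polar}
x_i-c_ix_1\qquad\text{or}\qquad\partial_iV-b_i\,\partial_jV .
\end{equation}
Add the equation $x_1=\zeta_0^{-m}$ for a small $\zeta_0\neq0$. The points $x(\theta\zeta_0)$ with $\theta^m=1$ are $m$ distinct isolated solutions of the resulting system. The number of isolated solutions is at most the product of the degrees \cite[Section~12.3]{fulton}, so $m\leq d^{n-1}$.

The function $V(x(\zeta))$ is meromorphic, and its $q$th power $u\zeta^{-mp}$ has a pole of order exactly $mp$. Hence $q$ divides $m$, and $q\leq d^{n-1}$. If $\ell>2$, then $\ell\geq2+1/q$. This completes the proof for $n\geq3$.

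\paragraph{The planar case}
For $n=2$, the only fraction in $(2,2+\alpha)$ with denominator at most $d$ is $(2d+1)/d$. Suppose that $\ell$ has this value, so that $m=d$. Then $y_2$ equals a constant $c_2$ on $H$, since otherwise we could use a linear equation in \eqref{eq:polar} and obtain $m=1$. The curve is thus given by $P_b:=\partial_iV-b\,\partial_jV=0$ with $i\neq j$. As $o$ moves, $b$ ranges over an open set.

Put $X=x_1$ and $Y=x_2-c_2x_1$. For large $X$, the nonzero polynomial $P_b(X,\cdot)$ has $d$ distinct roots $Y$, all with $Y/X\to0$. So the homogeneous part of degree $d$ of $P_b$ is a nonzero multiple of $Y^d$. Using two values of $b$, we see that both partial derivatives of the part of degree $d+1$ of $V$ are multiples of $Y^d$. That part is therefore $\kappa Y^{d+1}$ with $\kappa\neq0$.

Fix $b$. After adding a multiple of $Y$ to $X$, we may assume that $P_b$ is proportional to $\partial_YV$. We reparametrize the curve so that again $X=\zeta^{-d}$. The critical points of $V(X,\cdot)$ are then $Y_\theta:=Y(\theta\zeta)$ with $\theta^d=1$. The critical values satisfy
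\[
V(X,Y_\theta)\sim\kappa'\theta^{-1}\zeta^{-(2d+1)},\qquad\kappa'\neq0,
\]
so the difference of any two has a pole of order exactly $2d+1$.

Let $k\in\mathbb Z$ be the largest pole order among the functions $Y_\theta-Y_1$, $\theta\neq1$. The polynomial
\[
Q_\zeta(W):=\zeta^{k(d+1)}\bigl[V(X,Y_1+\zeta^{-k}W)-V(X,Y_1)\bigr]
\]
vanishes at $0$ and has derivative $\kappa(d+1)\prod_\theta(W-\zeta^k(Y_\theta-Y_1))$. As $\zeta\to0$, it converges to a polynomial $Q$ of degree $d+1$ with at least two distinct critical points. These cannot all be roots of $Q$, for then $Q$ would have at least $d+2$ roots counted with multiplicity. Hence some difference $V(X,Y_\theta)-V(X,Y_1)$ has a pole of order exactly $k(d+1)$. This gives $k(d+1)=2d+1$, which has no integer solution.
\end{proof}

The gap above $2$ yields gradient inequalities of Bochnak--\L ojasiewicz type, by a curve selection argument as in \cite{kmp}.

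\begin{lemma}
\label{lem:gradient}
There are $A,a>0$ such that
\begin{align}
r|\nabla V|&\geq(2+\alpha/2)|V|&&\text{if }|E|\geq A,\label{eq:grad1}\\
r|\nabla V|&\geq4V&&\text{if }A\leq E\leq ar^\alpha.\label{eq:grad2}
\end{align}
\end{lemma}

\begin{proof}
Both statements survive an increase of $A$. Since Lemma~\ref{lem:gap} applies also to $-V$, it suffices to prove \eqref{eq:grad1} for $E\geq A$.

Suppose that one of the two statements fails for $(A,a)=(s,1/s)$ and every $s\geq1$. By semialgebraic choice \cite[Chapter~6]{dries}, there is a semialgebraic curve $\xi(s)$ of counterexamples. It tends to infinity because $E(\xi(s))\geq s$. For large $s$ its coordinates are convergent Puiseux series in $1/s$, so
\[
\xi(s)\sim\xi_0s^\kappa,\qquad V(\xi(s))\sim v_0s^{\kappa\ell},
\]
with $\xi_0\neq0$, $v_0>0$ and rational $\kappa>0$, $\ell>2$. In both cases $r|\nabla V|<4V$ on the curve. Thus $\ell$ is a characteristic exponent, and $\ell\geq2+\alpha$ by Lemma~\ref{lem:gap}.

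For \eqref{eq:grad2}, this contradicts $V\leq r^{2+\alpha}/s$. For \eqref{eq:grad1}, termwise differentiation gives $|\xi'|\sim\kappa r/s$ and $(V\circ\xi)'\sim\kappa\ell V/s$. The Cauchy--Schwarz inequality then yields $\liminf r|\nabla V|/V\geq\ell\geq2+\alpha$, again a contradiction.
\end{proof}

We enlarge $A$ so that $A\geq9\|B\|/\alpha$ and $|E|\leq A$ on $\mathcal X_0$, and we define $\mathcal S:=\{x:E(x)\geq-A\}$.

\begin{lemma}
\label{lem:dynamics}
Solutions of \eqref{eq:system} have the following properties.
\begin{enumerate}
\item[(a)] $\dot E\geq\frac\alpha2E^2$ wherever $|E|\geq A$. In particular, $\mathcal S$ and $\{E\geq A\}$ are forward invariant.
\item[(b)] $E/r^\alpha$ has positive derivative wherever $A\leq E\leq ar^\alpha$.
\item[(c)] If $|E|\leq A$ between the times $s$ and $t$, then $r(x(t))\leq2e^{3A|t-s|}r(x(s))$.
\item[(d)] For all $M,T'$ there is $M'\geq M$ such that, if $x(0)\in\mathcal S$ and $r(x(t))\leq M$ for some $t\in[0,T']$, then $r\leq M'$ on $[0,t]$.
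\end{enumerate}
\end{lemma}

\begin{proof}
Write $G=|\nabla V|$, $L=\|B\|$ and $\varepsilon=\alpha/18$, so that $L\leq2A\varepsilon$. We always have
\[
\dot V\geq G^2-LrG,\qquad\dot r\leq G+Lr.
\]
Where $E\geq A$, inequality \eqref{eq:grad1} gives $G\geq2Er$, and hence $Lr\leq\varepsilon G$. There $\dot V\geq0$ and, for $\sigma\geq0$,
\[
\frac{d}{dt}\log\frac{V}{r^\sigma}\geq
\frac Gr\left[(1-\varepsilon)\frac{rG}{V}-(1+\varepsilon)\sigma\right].
\]
For $\sigma=2$, the bracket is at least $\alpha/2-\varepsilon(4+\alpha/2)\geq\alpha/4$. This proves (a) for $E\geq A$. The symmetry $(V,B,t)\mapsto(-V,-B,-t)$ gives it for $E\leq-A$. For $\sigma=2+\alpha\leq3$, inequality \eqref{eq:grad2} bounds the bracket below by $1-7\varepsilon>0$, which proves (b).

Where $|E|\leq A$, the function $\Psi:=r^2-V/(2A)$ lies between $r^2/2$ and $3r^2/2$, and
\begin{align*}
\dot\Psi&\leq2Lr^2+(2+\varepsilon)rG-\frac{G^2}{2A}\\
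&\leq\Bigl(2L+\frac{(2+\varepsilon)^2A}{2}\Bigr)r^2\leq3Ar^2\leq6A\Psi .
\end{align*}
This gives (c) for $s\leq t$. The other case follows by the same symmetry.

For (d), suppose that $E(x(s))\geq A$ at some $s\leq t$. Then $V$ is nondecreasing from that time on, so
\[
Ar(x(s))^2\leq V(x(s))\leq V(x(t))\leq\max_{r\leq M}V .
\]
The remaining times form an initial interval on which $|E|\leq A$. At its right endpoint, $r$ either obeys the last bound or is at most $M$. Now apply (c).
\end{proof}

For $0\leq\rho<\alpha$, define
\begin{gather}
R:=2e^{3AT}\max_{\mathcal X_0}r,\qquad c:=\min\{a,AR^{-\alpha}\},\notag\\
C_\rho:=TR^\rho+\frac{2\,(A/c)^{\rho/\alpha}}{(\alpha-\rho)A}.\label{eq:C}
\end{gather}

\begin{theorem}
\label{thm:integrability}
Every admissible pair $(\tau,x_0)$ satisfies
\begin{equation}
\label{eq:rate}
r(x(\tau;x_0))\leq\max\left\{R,\left(\frac{2D/c}{\tmax(x_0)-\tau}\right)^{D}\right\},
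\end{equation}
where $1/\infty=0$. Moreover, for $0\leq\rho<1/D$,
\begin{equation}
\label{eq:integrability}
\int_0^\tau r(x(t;x_0))^\rho\,dt\leq C_\rho .
\end{equation}
\end{theorem}

\begin{proof}
The trajectory stays in $\mathcal S$. If $E<A$ on $[0,\tau]$, then $r\leq R$ there by Lemma~\ref{lem:dynamics}(c), and both claims hold.

Otherwise let $t_1\leq\tau$ be the first time at which $E=A$. Then $r\leq R$ on $[0,t_1]$, so $E/r^\alpha\geq c$ at $t_1$. Afterwards $E\geq A$, and by Lemma~\ref{lem:dynamics}(b) the quotient $E/r^\alpha$ cannot cross the level $c\leq a$ downwards. By Lemma~\ref{lem:dynamics}(a), the positive function $1/E$ decreases at rate at least $\alpha/2$. Hence $\tmax<\infty$ and
\begin{equation}
\label{eq:sandwich}
c\,r^\alpha\leq E\leq\frac{2}{\alpha(\tmax-t)}\qquad\text{for }t_1\leq t<\tmax .
\end{equation}
This proves \eqref{eq:rate}. Taking $E$ as the variable of integration gives
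\[
\int_{t_1}^{\tau}r^\rho\,dt\leq\int_A^\infty\Bigl(\frac Ec\Bigr)^{\rho/\alpha}\frac{2\,dE}{\alpha E^2}
=\frac{2\,(A/c)^{\rho/\alpha}}{(\alpha-\rho)A}.
\]
The interval $[0,t_1]$ contributes at most $TR^\rho$.
\end{proof}

\begin{corollary}
\label{cor:continuity}
The function $\tmax:\R^n\to(0,\infty]$ is continuous. In particular, the set of initial conditions leading to blow-up is open.
\end{corollary}

\begin{proof}
Lower semicontinuity holds for every smooth vector field. Suppose that $\tmax(x_0)<\infty$, and take $\mathcal X_0=\{x_0\}$ and $T=\tmax(x_0)$. The solution eventually exceeds $R$, so \eqref{eq:sandwich} applies and $E\to\infty$ along it.

Given $M\geq A$, choose $t<\tmax(x_0)$ with $E(x(t;x_0))>M$. The same inequality holds for all initial conditions $y$ near $x_0$. Lemma~\ref{lem:dynamics}(a) then gives $\tmax(y)\leq\tmax(x_0)+2/(\alpha M)$. Since $M$ is arbitrary, $\tmax$ is upper semicontinuous at $x_0$.
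\end{proof}

\begin{theorem}
\label{thm:sharp}
For all $d\geq2$,
\[
\rho^*(2,d)=\frac1{d-1}.
\]
For all $n\geq3$ and $d\geq4$,
\[
\frac1{d^{\,n-1}}\leq\rho^*(n,d)\leq\frac1{(d-3)^{n-1}}.
\]
The upper bounds hold already for $B=0$ and a single initial condition.
\end{theorem}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:integrability}. For the upper bounds we build a potential around a prescribed monomial curve. Fix an integer $m\geq1$ and put
\[
\omega_i:=(-m)^{i-1}\quad(i<n),\qquad\omega_n:=m^{n-1}.
\]
With $e_1,\dots,e_n$ the standard basis, define $\beta_1:=e_1$ and
\begin{align*}
\beta_j&:=e_1+me_{j-1}+e_j\qquad(1<j<n),\\
\beta_n&:=e_1+me_{n-1}+(-1)^{n-1}e_n .
\end{align*}
Then $\beta_j\cdot\omega=1$ for all $j$. The vectors $\beta_j$ form a triangular system with diagonal entries $\pm1$, so $e_i=\sum_{j\leq i}c_{ij}\beta_j$ for some integers $c_{ij}$. Taking the product with $\omega$ gives $\sum_jc_{ij}=\omega_i$. Set
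\[
U_i:=\sum_{j\leq i}c_{ij}x^{\beta_j},\qquad
V:=\sum_{i=1}^n\frac{\omega_i}{2\omega_i+1}\,x_i^2U_i .
\]
The only possible negative power is $x_n^{-1}$. It occurs only in $U_n$, which is multiplied by $x_n^2$. So $V$ is a polynomial of degree at most $m+4$, and of degree $m+2$ if $n=2$.

On the curve $x_i=\lambda^{\omega_i}$, $\lambda>0$, all monomials $x^{\beta_j}$ equal $\lambda$. Hence $U_i=\omega_i\lambda$ and $\nabla U_i=(\lambda/x_i)e_i$ there. Consequently
\[
\nabla(x_i^2U_i)=(2\omega_i+1)\lambda x_ie_i,\qquad\partial_iV=\omega_i\lambda x_i .
\]
Taking $\lambda=1/(1-t)$ shows that $x_i(t)=(1-t)^{-\omega_i}$ solves $\dot x=\nabla V(x)$. The integral of $x_n^\rho$ over $[0,1)$ diverges for $\rho\geq m^{1-n}$. It remains to choose $m=d-1$ if $n=2$, and $m=d-3$ otherwise.
\end{proof}

\section{Compactification and occupation measures}
\label{sec:measures}

From now on, $\mathcal X_0$ is basic semialgebraic. Put $N:=D+1$, $J:=N(d-1)$ and $C:=C_{1/N}$. In \cite{sehnalova}, one weight both has finite integral and clears the denominators of the dynamics. Our integrable weight is too weak for the second task, which we assign to the test functions instead. We use the coordinates
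\[
z:=x/r,\qquad w:=r^{-1/N},
\]
and the polynomials
\[
\widetilde f:=w^{Nd}f(z/w^N),\qquad\widetilde V:=w^{N(d+1)}V(z/w^N).
\]
These coordinates identify $\mathcal S$ with the part $w>0$ of the compact set
\[
\mathcal B:=\{(z,w):|z|^2+w^{2N}=1,\ w\geq0,\ \widetilde V+Aw^J\geq0\}.
\]
Let $\mathcal K:=[0,T]\times\mathcal B$. The image $\mathcal Y_0\subset\mathcal B$ of $\mathcal X_0$ is basic semialgebraic: one clears denominators in the inequalities defining $\mathcal X_0$ and adds $w^N\max_{\mathcal X_0}r\geq1$.

The image $\gamma(t;x_0)$ of a solution satisfies $\dot\gamma=w^{-J}F(\gamma)$, where
\[
F:=\Bigl(\widetilde f-(z\cdot\widetilde f)z,\ -\tfrac1N\,w\,(z\cdot\widetilde f)\Bigr).
\]
We take test functions $\phi=\varphi(t)+w^J\psi(t,z,w)$ with polynomial $\varphi$ and $\psi$. Their derivative along solutions is the polynomial
\[
\mathcal L\phi=\varphi'+w^J\partial_t\psi+F\cdot\nabla_{z,w}\psi-(d-1)(z\cdot\widetilde f)\psi .
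\]

An \emph{objective} is a polynomial $h=h_0(t)+w\,h_1(t,z,w)$. Its peak value is
\[
p^*:=\sup\{h(\tau,\gamma(\tau;x_0)):(\tau,x_0)\text{ admissible}\}.
\]
The choice $h=1-w^{2N}=|x|^2/(1+|x|^2)$ gives the peak problem of \cite{sehnalova}. The choice $h=t$ gives $p^*=\min\{T,\sup_{\mathcal X_0}\tmax\}$. The associated measure problem is
\begin{align}
p_{\mathrm c}^*:={}&\sup_{\eta_0,\nu,\eta_T}\int h\,d\eta_T\label{eq:lp}\\
\text{s.t. }&\int w\,\mathcal L\phi\,d\nu=\int\phi\,d\eta_T-\int\phi\,d\eta_0\quad\forall\phi,\label{eq:liouville}\\
&\eta_0\in\mathcal M_+(\{0\}\times\mathcal Y_0),\quad\nu,\eta_T\in\mathcal M_+(\mathcal K),\notag\\
&\mass(\eta_0)=1,\quad\mass(\nu)\leq C.\notag
\end{align}
An admissible pair generates the measures
\begin{equation}
\label{eq:generated}
\eta_0=\delta_{(0,\gamma(0))},\quad
\nu=\int_0^\tau\frac{\delta_{(t,\gamma(t))}}{w(t)}\,dt,\quad
\eta_T=\delta_{(\tau,\gamma(\tau))}.
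\end{equation}
They are feasible, by the chain rule, the invariance of $\mathcal S$, and \eqref{eq:integrability} with $\rho=1/N$.

\section{Superposition and absence of a gap}
\label{sec:superposition}

We must rule out that mass comes back from infinity. This is the purpose of the constraint $E\geq-A$ built into $\mathcal B$. Below we regard $\eta_0$ also as a measure on $\mathcal X_0$.

\begin{proposition}[Superposition principle]
\label{prop:superposition}
Let $(\eta_0,\nu,\eta_T)$ be feasible in \eqref{eq:lp}. There is a probability measure $\boldsymbol\eta$ on the pairs $(\tau,x_0)$ with $0\leq\tau\leq\min\{T,\tmax(x_0)\}$, with second marginal $\eta_0$, such that every objective satisfies
\begin{equation}
\label{eq:superposition}
\int h\,d\eta_T=\int h(\tau,\gamma(\tau;x_0))\,d\boldsymbol\eta .
\end{equation}
The integrand is read as $h_0(\tau)$ when $\tau=\tmax(x_0)$.
\end{proposition}

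\begin{proof}
Let $\mu:=w\nu$, and let $\eta$ be the restriction of $\eta_T$ to $\{w>0\}$. Neither charges $\{w=0\}$, so both are finite measures on $[0,T]\times\mathcal S$.

\paragraph{Test functions in the original variables}
Let $\phi(t,x)$ be smooth and zero for large $|x|$. Then $\psi:=w^{-J}\phi(t,z/w^N)$, extended by zero to $w\leq0$, is smooth near $\mathcal K$. Approximating $\psi$ in $C^1$ by polynomials in \eqref{eq:liouville} gives
\begin{equation}
\label{eq:local}
\int(\partial_t\phi+f\cdot\nabla\phi)\,d\mu=\int\phi\,d\eta-\int\phi\,d\eta_0 .
\end{equation}
For $g\in C_c^\infty(\R^{1+n})$ define
\[
\mathcal Gg(t,y):=\int_0^{\tmax(y)}g(t+s,x(s;y))\,ds .
\]
Suppose that $g$ is supported in $\{t\leq T',\ r\leq M\}$, and take $M'$ from Lemma~\ref{lem:dynamics}(d). Choose $\chi\in C_c^\infty(\R^n)$ with $0\leq\chi\leq1$ and $\chi=1$ on $\{r\leq M'\}$. Let $\Phi_s$ be the flow of $\chi f$. The function
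\[
\phi(t,y):=\int_0^{T'}g(t+s,\Phi_s(y))\,ds
\]
is smooth and vanishes for large $|y|$.

Let $y\in\mathcal S$ and $0\leq s\leq T'$. We have $\Phi_s(y)=x(s';y)$ for some $s'\in[0,s]$. If either $\Phi_s(y)$ or $x(s;y)$ lies in $\{r\leq M\}$, then $\chi=1$ on the whole arc leading to it, and the two points coincide. Thus $\phi=\mathcal Gg$ on $[0,\infty)\times\mathcal S$. This set is forward invariant, so differentiation along solutions gives $\partial_t\phi+f\cdot\nabla\phi=-g$ on it. By \eqref{eq:local},
\begin{equation}
\label{eq:green}
\int g\,d\mu+\int\mathcal Gg\,d\eta=\int\mathcal Gg\,d\eta_0 .
\end{equation}
Each term is the integral of $g$ against a Radon measure. So \eqref{eq:green} extends to all nonnegative Borel functions $g$.

\paragraph{Stopping times}
Let $\mathcal R$ be the set of points $(t,x(t;x_0))$ with $x_0\in\mathcal X_0$ and $0\leq t<\tmax(x_0)$. Take for $g$ the indicator of its complement. The right side of \eqref{eq:green} is then zero. By backward uniqueness, $\mathcal Gg>0$ at every point outside $\mathcal R$ with $t\geq0$. Hence $\mu$ and $\eta$ are concentrated on $\mathcal R$, where we use $(t,x_0)$ as coordinates.

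Taking for $g$ the indicator of an $\eta_0$-null set of initial conditions shows likewise that the $x_0$-marginal of $\eta$ is absolutely continuous with respect to $\eta_0$. We may therefore write $\eta=\kappa_{x_0}(dt)\,\eta_0(dx_0)$, and \eqref{eq:green} becomes
\begin{equation}
\label{eq:density}
\mu=\bigl(1-\kappa_{x_0}([0,t])\bigr)\,dt\,\eta_0(dx_0)\qquad\text{on }\mathcal R .
\end{equation}
Since $\mu\geq0$, almost every $\kappa_{x_0}$ has mass at most one. Since $\mu$ vanishes for $t>T$, the mass equals one for almost every $x_0$ with $\tmax(x_0)>T$. When $\tmax(x_0)\leq T$, we place any missing mass at $\tmax(x_0)$. This gives probability measures $\bar\kappa_{x_0}$, and we set $\boldsymbol\eta:=\bar\kappa_{x_0}(d\tau)\,\eta_0(dx_0)$.

\paragraph{The objective}
The density in \eqref{eq:density} equals $\bar\kappa_{x_0}((t,\infty))$. Using $\phi=h_0(t)$ in \eqref{eq:liouville} and then Fubini's theorem, we get
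\[
\int h_0\,d\eta_T=h_0(0)+\int h_0'\,d\mu=\int h_0(\tau)\,d\boldsymbol\eta .
\]
The term $wh_1$ has the same integral against $\eta_T$ as against $\eta$. In the coordinates on $\mathcal R$, the measure $\eta$ is the restriction of $\boldsymbol\eta$ to $\{\tau<\tmax(x_0)\}$. Adding the two contributions proves \eqref{eq:superposition}.
\end{proof}

\begin{theorem}
\label{thm:nogap}
For every objective, $p_{\mathrm c}^*=p^*$.
\end{theorem}

\begin{proof}
The measures \eqref{eq:generated} show that $p_{\mathrm c}^*\geq p^*$. Conversely, the integrand in \eqref{eq:superposition} is at most $p^*$. This is clear for $\tau<\tmax(x_0)$. For $\tau=\tmax(x_0)$ we have $w\to0$ as $t\uparrow\tau$, so $h_0(\tau)$ is a limit of values at admissible pairs.
\end{proof}

\section{Convergence and certificates of blow-up}
\label{sec:convergence}

Add a redundant ball inequality to the description of each support. The relaxation of order $k$ replaces the three measures by linear functionals on polynomials of degree at most $2k$ that are nonnegative on the truncated quadratic modules. It keeps the linear constraints whose data have degree at most $2k$ \cite{lasserre}. Let $p_k$ be its value, for $k$ large enough to accommodate $h$ and the support constraints.

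\begin{theorem}
\label{thm:convergence}
For every objective, $p_k\downarrow p^*$ as $k\to\infty$.
\end{theorem}

\begin{proof}
The argument is the standard one \cite{lasserre,tacchi}. The values are nonincreasing and at least $p_{\mathrm c}^*$. The test function $\phi=1$ shows that the three masses are at most $1$, $C$ and $1$. With the ball inequalities, this bounds each moment uniformly in $k$. A diagonal subsequence of nearly optimal solutions therefore converges moment by moment. The limits are nonnegative on the full Archimedean modules, so Putinar's theorem \cite{putinar} represents them by measures on the prescribed sets. These are feasible in \eqref{eq:lp}. Hence $\lim p_k\leq p_{\mathrm c}^*$, and Theorem~\ref{thm:nogap} concludes the proof.
\end{proof}

\begin{corollary}
\label{cor:certificate}
Let $h=t$.
\begin{enumerate}
\item[(i)] All trajectories from $\mathcal X_0$ blow up strictly before $T$ if and only if $p_k<T$ for some $k$. In that case $p_k\downarrow\max_{\mathcal X_0}\tmax$.
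\item[(ii)] Prescribe $\eta_0$ to be a given probability measure with support $\mathcal X_0$, and let $\hat p_k$ be the resulting values. Some trajectory from $\mathcal X_0$ blows up strictly before $T$ if and only if $\hat p_k<T$ for some $k$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Corollary~\ref{cor:continuity}, $\tmax$ attains its supremum on $\mathcal X_0$. So (i) follows from Theorem~\ref{thm:convergence}.

For (ii), Proposition~\ref{prop:superposition} bounds the value of the measure problem by
\[
\hat p:=\int\min\{T,\tmax(x_0)\}\,d\eta_0 .
\]
This bound is approached by averaging \eqref{eq:generated} over $\eta_0$, with $\tau=\theta\min\{T,\tmax(x_0)\}$ and $\theta\uparrow1$. The proof of Theorem~\ref{thm:convergence} then gives $\hat p_k\downarrow\hat p$. The set $\{\tmax<T\}$ is open, so it has positive $\eta_0$-measure exactly when it meets $\mathcal X_0$. This is equivalent to $\hat p<T$.
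\end{proof}

Using these certificates requires the constants $A$ and $a$ in \eqref{eq:C}, for which we have no closed formula. When the data are rational they can be found by quantifier elimination, since \eqref{eq:grad1} and \eqref{eq:grad2} are first-order statements over the reals.

\section{Examples}
\label{sec:examples}

\paragraph{Coupled scalar systems}
The proof of Theorem~\ref{thm:integrability} and the construction of the hierarchy work with any integer $D\geq1$ for which $V$ and $-V$ have no characteristic exponent in $(2,2+1/D)$. This can be far smaller than \eqref{eq:D}.

Consider $\dot x_i=V_i'(x_i)+(Bx)_i$, so that $V=\sum_iV_i(x_i)$. Along a subsequence of a sequence as in Definition~\ref{def:exponent}, some $V_i$ is at least $V/n$. Then $|x_i|\to\infty$ and $|x_iV_i'|$ is comparable to $V_i$. The bound $r|V_i'|\leq KV$ forces $|x_i|$ to be comparable to $r$, and $V_i$ to $V$. Hence $\ell=\deg V_i$ is an integer, and the same holds for $-V$. For linearly coupled scalar systems we may thus take $D=1$ and $N=2$, whatever the dimension and degree.

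\paragraph{An extremal planar system}
For $n=2$ and $d=3$, the construction in Theorem~\ref{thm:sharp} gives
\[
V=\tfrac13x_1^3+\tfrac65x_1x_2^2-\tfrac25x_1^3x_2 ,
\]
with the solution $x(t)=((1-t)^{-1},(1-t)^{-2})$. Here \eqref{eq:question} holds for all $\rho<1/2$ and fails at $\rho=1/2$. For a scalar cubic system, it holds for all $\rho<2$.

\paragraph{Systems outside the class}
The term $Bx$ cannot be replaced by a general quadratic field. The system
\[
\dot x_1=x_1^2,\qquad\dot x_2=2x_1x_2,\qquad\dot x_3=x_2x_3
\]
has the solution $x_1=1/(1-t)$, $x_2=x_1^2$, $x_3=e^{x_1}$. No positive power of its norm is integrable.

Uniformity can fail for every unbounded weight. Consider
\[
\dot x_1=x_1^2(1-x_1^2x_2^2),\qquad\dot x_2=0,\qquad x(0)=(1,\varepsilon).
\]
For $\varepsilon=0$ the solution blows up at $t=1$. For $0<\varepsilon<1$ it is global, so $\tmax$ is discontinuous. Moreover, $x_1$ is increasing and $x_1(1)\to\infty$ as $\varepsilon\to0$. Hence $\int_1^2W(|x(t)|)\,dt\to\infty$ for every increasing unbounded function $W$.

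\section{Conclusion}

Uniform integrability up to blow-up extends from scalar systems to all polynomial gradient systems with an added linear term. The exponent comes from a gap above $2$ in the characteristic exponents of the potential. The same gap makes the blow-up time continuous and allows the moment-SOS hierarchy to certify blow-up.

The threshold $\rho^*(n,d)$ is determined exactly for $n=2$, and up to a factor tending to one as $d\to\infty$ for each $n\geq3$. Its exact value for $n\geq3$ remains open. The numerical performance of the hierarchy has not been examined here.

\end{document}
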